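\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Sharp Loss of Lyapunov Scaling\\ near the Limiting Volume Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Densities that certify nearly optimal volume contraction, and whose logarithms are Lyapunov functions, are considered for flows admitting a quadratically bounded, exponentially decaying Lyapunov function. When the reference divergence has nonzero differential at the equilibrium, the Hessian of the logarithm is known to grow inversely with the gap to the optimal rate, and multiples of one fixed Lyapunov function achieve this order. The factor lost by such scaling is determined here, for the operator norm in a fixed chart. At every Lyapunov rate below the spectral limit, the optimal cost and the best scaling cost have leading constants that depend only on the linearization and on the differential of the divergence. If no Lyapunov rate is prescribed, the scaling constant is half the norm of an observability Gramian. It exceeds the optimal constant by a factor of at most $2.469\ldots$, an explicit Gaussian number that is best possible over all dimensions. If a rate is prescribed and scaling must keep a fraction $\theta$ of it, the worst factor among systems of dimension $n$ is $n\min\{n,\log(1+1/(n(1-\theta)))\}$ up to absolute constants. In particular, keeping the full rate can cost a factor of order $n^2$, and never more.
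\end{abstract}

\section{Introduction}\label{sec:intro}
A positive density can make a flow contract volume at every point even where the reference volume expands. Densities serve as certificates of convergence in~\cite{Rantzer}. Uniform contraction of weighted volume is treated in~\cite{FurtatWeighted,FurtatConvex}, and its best rate follows from the duality between auxiliary functions and invariant measures~\cite{TGD}. Certificates of least Sobolev norm at a fixed margin, without a Lyapunov constraint, are obtained by a gradient flow in~\cite{FurtatFlows}.

The closest earlier work is that of Furtat~\cite{Furtat}, where the logarithm of the density must also be an exponentially decaying Lyapunov function of an equilibrium. Under two-sided quadratic bounds, each volume rate $\lambda_*-\eta$ below the limiting rate $\lambda_*$ is certified there by a multiple $sV$ of any given Lyapunov function, with no reduction of its decay rate. If the divergence has nonzero differential at the equilibrium, the Hessian of every certificate is at least of order $\eta^{-1}$, and scaling attains this order. The two constants in that result are not comparable uniformly in the system. For a planar focus their ratio tends to infinity with the rotation speed (Example~\ref{ex:focus}).

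We ask how much is lost by scaling. If $V$ is chosen as well as possible, can a potential whose shape varies with $\eta$ be much cheaper? Near the equilibrium a scaled function is a quadratic form, so the question compares a semidefinite program with a variational problem over all functions with bounded Hessian. The answer depends on how much of the Lyapunov rate has to be kept.

Restrictions on the class of certificates have been examined for other objectives. Rate and gain are characterized by general Lyapunov functions in~\cite{JagtPeet}, and regularity gaps for storage functions are found in~\cite{RosierSontag}. Quadratic certificates of transient bounds are studied in~\cite{BEFB,HPW}. Losses proportional to the dimension occur between peak and root-mean-square gains~\cite{BoydDoyle} and in the functional calculus of power-bounded matrices~\cite{Nikolski}. In those problems the competing certificate has no bound on its second derivatives. Here that bound is the objective, and it makes a dimension-free comparison possible.

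All results assume the quadratic Lyapunov hypothesis of~\cite{Furtat}, a nonzero differential of the divergence at the equilibrium, and a Lyapunov rate strictly below its spectral limit. Hessians are measured in the Euclidean operator norm of a fixed chart. Three statements are proved.
\begin{itemize}
\item Section~\ref{sec:limit} shows that the optimal cost is asymptotic to $\Gamma_c/\eta$ at Lyapunov rate $c$, and that the infimal constant for scaling is the value $Q_c$ of a semidefinite program. Both constants depend only on the linearization and on the differential of the divergence.
\item Section~\ref{sec:gauss} identifies $Q_0$ with half the norm of an observability Gramian and proves $Q_0\le\kappa_*\Gamma_0$, where $\kappa_*=2.469\ldots$ is explicit. A weighted Gramian keeps any fraction $\theta<1$ of a prescribed rate and loses at most the factor $\kappa_*e^\theta/(1-\theta)$.
\item Section~\ref{sec:loss} proves that $\kappa_*$ cannot be lowered uniformly in the dimension. It also finds the supremum of $Q_{\theta c}/\Gamma_c$ over $n$-dimensional systems, up to absolute constants, for all $n\ge1$ and $0\le\theta\le1$. At $\theta=1$ the order is $n^2$.
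\end{itemize}

Several tools are borrowed. A Gaussian test followed by a central limit argument for sharpness is the pattern of the little Grothendieck inequality and of Nesterov's $\pi/2$ theorem~\cite{Pisier,Nesterov}. The equation defining $\kappa_*$ also occurs in optimal grouping of normal data~\cite{Cox}. The dimension-dependent upper bound adapts the factorization of an impulse response used in~\cite{BoydDoyle,GCP}. Its auxiliary function is a state-space version of an interpolant with simultaneous $H^2$ and $H^\infty$ bounds~\cite{KLW}. Widely separated real eigenvalues with alternating residues are a known source of conservatism for invariant ellipsoids~\cite{BEFB} and are one ingredient of our examples.

Section~\ref{sec:test} prepares the extremal systems, Section~\ref{sec:examples} treats three low-dimensional cases, and Appendix~\ref{app:rate} contains an auxiliary converse Lyapunov statement.

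\section{Compatible potentials and the limiting constants}\label{sec:limit}
The setting is that of~\cite{Furtat}. The field $f$ is smooth on a neighborhood $U$ of a compact positively invariant set $K$ in an $n$-dimensional manifold, with flow $\varphi_t$. We fix a smooth positive volume form $m$ and put $b=\diver_mf$ and $f(u)=du[f]$, so that $\diver_{e^um}f=b+f(u)$. The point $p\in\operatorname{int}K$ is an equilibrium. A chart centered at $p$ is fixed, together with a domain $\Omega\ni p$ whose closure lies in $K$ and in the chart. We write $\|D^2u\|_\Omega$ for the supremum over $\Omega$ of the operator norm of the coordinate Hessian. The distance to $p$ is denoted by $d$. The background metric may be taken Euclidean near $p$, so that $d=|x|$ there.

For $c\ge0$, let $\mathcal V_c$ consist of those $V\in C^\infty(U)$ for which
\[
 k_1d^2\le V\le k_2d^2,\qquad f(V)\le-c'V\qquad\text{on }K
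\]
with some $k_1,k_2,c'>0$ and $c'\ge c$. Thus $c=0$ means that the rate is positive but not prescribed. Throughout we assume
\begin{equation}\label{eq:base}
 \mathcal V_0\ne\emptyset,\qquad \ell:=db(p)\ne0,
\end{equation}
and regard $\ell$ as a row vector. By~\cite[Theorem 1]{Furtat}, the matrix $A=Df(p)$ is Hurwitz, the limiting volume rate is $\lambda_*=-b(p)$, and no Lyapunov rate exceeds
\[
 c_*=-2\max\{\operatorname{Re}z:z\text{ is an eigenvalue of }A\}.
\]

\begin{definition}
For $0<\eta<\lambda_*$, the compatible class $\mathcal A_\eta(c)$ is the set of $u\in\mathcal V_c$ with $b+f(u)\le-\lambda_*+\eta$ on $K$. The optimal cost and the cost of scaling a fixed $V\in\mathcal V_c$ are
\[
 \mathfrak H(\eta;c)=\inf_{u\in\mathcal A_\eta(c)}\|D^2u\|_\Omega,\qquad
 \mathfrak H_V(\eta)=\inf\{s\|D^2V\|_\Omega:s>0,\ sV\in\mathcal A_\eta(c)\}.
\]
\end{definition}

For a $C^1$ function $w$ on $\R^n$ put $\LL_Aw(x)=Dw(x)Ax$. Let $[w]$ be the Lipschitz constant of $Dw$. When finite, it is the essential supremum of $\|D^2w\|$.

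\begin{definition}
For $0\le c<c_*$, the model class $\mathcal M_c=\mathcal M_c(A,\ell)$ consists of the functions $w\ge0$ with $w(0)=0$, $[w]<\infty$ and
\begin{equation}\label{eq:model}
 -\LL_Aw\ge\max\{cw,\ \ell x-1\}\qquad\text{on }\R^n.
\end{equation}
The infimum of $[w]$ over $\mathcal M_c$ is $\Gamma_c$. The infimum over the quadratic forms in $\mathcal M_c$ is $Q_c$.
\end{definition}

For symmetric $H$ write $N_H=-A^\top H-HA$. Testing~\eqref{eq:model} on lines through the origin shows that $\frac12x^\top Hx\in\mathcal M_c$ exactly when
\begin{equation}\label{eq:LMI}
 N_H\succeq cH,\qquad N_H\succeq\tfrac12\ell^\top\ell.
\end{equation}
We call such $H$ feasible at rate $c$, so $Q_c$ is the least norm of a feasible matrix. Introduce the observability Gramians
\[
 W_c=\int_0^\infty e^{ct}e^{tA^\top}\ell^\top\ell\,e^{tA}\dd t,\qquad W=W_0.
\]
Since $N_{W_c}=cW_c+\ell^\top\ell$, the matrix $W_c/2$ is feasible. Every feasible matrix satisfies $H=\int_0^\infty e^{tA^\top}N_He^{tA}\dd t\succeq W/2$. Therefore
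\begin{equation}\label{eq:Q0}
 \Gamma_c\le Q_c\le\tfrac12\|W_c\|,\qquad Q_0=\tfrac12\|W\|.
\end{equation}

\begin{theorem}\label{th:limit}
Assume~\eqref{eq:base} and $0\le c<c_*$. Then
\begin{equation}\label{eq:limit}
 \lim_{\eta\downarrow0}\eta\,\mathfrak H(\eta;c)=\Gamma_c,\qquad
 \inf_{V\in\mathcal V_c}\liminf_{\eta\downarrow0}\eta\,\mathfrak H_V(\eta)
 =\inf_{V\in\mathcal V_c}\limsup_{\eta\downarrow0}\eta\,\mathfrak H_V(\eta)=Q_c.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Take $\eta\to0$ along a sequence and $u_\eta\in\mathcal A_\eta(c)$ with $\eta\|D^2u_\eta\|_\Omega\to q<\infty$. The functions $w_\eta(x)=u_\eta(\eta x)/\eta$ are nonnegative and vanish with their gradients at zero. On balls exhausting $\R^n$ they satisfy $\|D^2w_\eta\|\le q+o(1)$ and
\[
 -Dw_\eta(x)\frac{f(\eta x)}\eta\ge
 \max\Bigl\{cw_\eta(x),\ \frac{b(\eta x)-b(0)}\eta-1\Bigr\}.
\]
A subsequence converges in $C^1_{\rm loc}$ to some $w\in\mathcal M_c$ with $[w]\le q$, so $q\ge\Gamma_c$. If $u_\eta=s_\eta V$, then $\eta s_\eta$ converges and $w_\eta=(\eta s_\eta)V(\eta x)/\eta^2$ has a quadratic limit. In that case $q\ge Q_c$.

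\emph{Upper bound for general potentials.} Apply Lemma~\ref{lem:rate} at a rate between $c$ and $c_*$ and multiply by a constant. This gives $V_1\in\mathcal V_c$ with $-f(V_1)-cV_1\ge d^2$ on $K$. Choose $C_b$ with $|b-b(p)|\le C_bd$ on $K$. Fix $w\in\mathcal M_c$ and $\delta>0$, and let $\mathcal Y=\{1/C_b\le|y|\le C_b/\delta\}$. For small $\eta$,
\begin{equation}\label{eq:outside}
 b-b(p)-\eta\le\delta d^2/\eta\qquad\text{on }K\setminus\eta\mathcal Y.
\end{equation}
Let $\chi(y)=\chi_0(\epsilon\log|y|)$, where $\chi_0\in C_c^\infty(\R)$ takes values in $[0,1]$ and equals one near zero. For small $\epsilon$ we have $\chi=1$ near $\mathcal Y$ and
\begin{equation}\label{eq:slow}
 |y|\,|D\chi|+|y|^2\|D^2\chi\|=O(\epsilon).
\end{equation}
Because $w\le[w]|y|^2/2$ and $|Dw|\le[w]|y|$, it follows that $[\chi w]\le[w]+O(\epsilon)$ and $\LL_A(\chi w)=\chi\LL_Aw+O(\epsilon)|y|^2$. Fix a small $\epsilon$ and mollify $\chi w$. We obtain $0\le g\in C_c^\infty(\R^n\setminus\{0\})$ with $[g]\le[w]+\delta$ and
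\[
 -\LL_Ag-cg\ge-\delta|y|^2\ \text{ on }\R^n,\qquad
 -\LL_Ag\ge\ell y-1-\delta|y|^2\ \text{ on }\mathcal Y.
\]
On a compact annulus containing $\mathcal Y$ and the support of $g$, replacing $Ay$ by $f(\eta y)/\eta$ and $\ell y$ by $(b(\eta y)-b(0))/\eta$ causes an error $O(\eta)$. For small $\eta$, the function $g_\eta(x)=\eta g(x/\eta)$ therefore satisfies
\[
 -f(g_\eta)-cg_\eta\ge-\frac{2\delta d^2}\eta\ \text{ on }K,\qquad
 -f(g_\eta)\ge b-b(p)-\eta-\frac{2\delta d^2}\eta\ \text{ on }\eta\mathcal Y.
\]
Put $u=g_\eta+3\delta V_1/\eta$. It has two-sided quadratic bounds and $-f(u)-cu\ge\delta d^2/\eta$, so $u\in\mathcal V_c$. The volume inequality holds on $\eta\mathcal Y$ by the last display and elsewhere by~\eqref{eq:outside}. Since $\eta\|D^2u\|_\Omega\le[w]+\delta+3\delta\|D^2V_1\|_\Omega$, the first formula in~\eqref{eq:limit} follows.

\emph{Upper bound for scaling.} Let $w\in\mathcal M_c$ be quadratic. Now take a cutoff $\chi$ satisfying~\eqref{eq:slow} that equals one near zero and is supported in a small ball. If $\epsilon$ and the ball are small enough, then $[\chi w]\le[w]+\delta$ and $-f(\chi w)-c\chi w\ge-\delta d^2$. Hence $V=\chi w+2\delta V_1$ lies in $\mathcal V_c$, and $-f(V)\ge\delta d^2$ on $K$. On a smaller ball,~\eqref{eq:LMI} gives
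\[
 -f(V)\ge\tfrac14(\ell x)^2+2\delta|x|^2-O(|x|^3)\ge\tfrac14(b-b(p))^2.
\]
Thus $-f(V/\eta)\ge b-b(p)-\eta$ on this ball. The same inequality holds on the rest of $K$ for small $\eta$, because $-f(V)$ has a positive lower bound there. Consequently $\eta\mathfrak H_V(\eta)\le[w]+\delta+2\delta\|D^2V_1\|_\Omega$ for small $\eta$.
\end{proof}

Every Hurwitz $A$ and every $\ell\ne0$ occur in this way, even with Lebesgue volume. The field $f(x)=Ax+(\ell x)x/(n+1)$ has divergence $\tr A+\ell x$ and satisfies~\eqref{eq:base} on a small Lyapunov ellipsoid. Worst cases over the pairs $(A,\ell)$ are therefore worst cases over flows.

\section{A Gaussian bound and the observability Gramian}\label{sec:gauss}
Let $\gamma$ be a standard normal variable with density $\phi$, write $(s)_+=\max\{s,0\}$, and set
\begin{equation}\label{eq:kappa}
 G(s)=\E(\sqrt s\,\gamma-1)_+,\qquad \frac1{4\kappa_*}=\sup_{s>0}\frac{G(s)}s.
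\end{equation}
With $s=t^{-2}$ the quotient equals $t\phi(t)-t^2\mathbb P(\gamma>t)$, whose derivative is $\phi(t)-2t\,\mathbb P(\gamma>t)$. The ratio $t\,\mathbb P(\gamma>t)/\phi(t)=\int_0^\infty e^{-r-r^2/(2t^2)}\dd r$ increases from zero to one. Hence the derivative has a single zero $t_*=0.612\ldots$, and
\[
 \kappa_*=\frac1{2t_*\phi(t_*)}=2.469\ldots
\]
The tail of the Gramian is denoted by $\mathcal E(t)=\int_t^\infty e^{sA^\top}\ell^\top\ell\,e^{sA}\dd s$.

\begin{theorem}\label{th:gauss}
Let $A$ be Hurwitz, $\ell\ne0$ and $0\le c<c_*$. Then
\begin{equation}\label{eq:tail}
 \|\mathcal E(t)\|\le2\kappa_*\Gamma_c\min\{1,e^{1-ct}\},\qquad t\ge0.
\end{equation}
Consequently, in every dimension,
\begin{equation}\label{eq:gramian}
 \frac{\|W\|}{2\kappa_*}\le\Gamma_0\le\frac{\|W\|}2,\qquad
 Q_{\theta c}\le\frac{\|W_{\theta c}\|}2\le\frac{\kappa_*e^\theta}{1-\theta}\,\Gamma_c
 \quad(0\le\theta<1).
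\end{equation}
\end{theorem}
\begin{proof}
Fix $w\in\mathcal M_c$, a unit vector $v$ and $s>0$. Let $X$ be a centered Gaussian vector, possibly degenerate, with covariance
\[
 \Sigma=s\int_0^\infty e^{tA}vv^\top e^{tA^\top}\dd t,\qquad
 A\Sigma+\Sigma A^\top=-svv^\top.
\]
If $w$ is smooth, Gaussian integration by parts gives
\[
 \E\,\LL_Aw(X)=\E\tr\bigl(D^2w(X)A\Sigma\bigr)=-\tfrac s2\,\E\,v^\top D^2w(X)v.
\]
Mollification does not increase $[w]$ and approximates $Dw$ uniformly. So in all cases
\begin{equation}\label{eq:stein}
 \E[-\LL_Aw(X)]\le s[w]/2.
\end{equation}
Put $y(t)=v^\top\mathcal E(t)v$. The variable $\ell e^{tA}X$ has variance $sy(t)$. Since $-\LL_Aw\ge(\ell x-1)_+$, estimate~\eqref{eq:stein} yields $G(sy(0))\le s[w]/2$. Optimizing $s$ in~\eqref{eq:kappa} gives $y(t)\le y(0)\le2\kappa_*[w]$.

Suppose next that $c>0$ and $t\ge1/c$. The two inequalities in~\eqref{eq:model}, integrated along a trajectory, show that
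\[
 \int_{t-1/c}^t(\ell e^{rA}X-1)_+\dd r\le w\bigl(e^{(t-1/c)A}X\bigr)\le e^{1-ct}w(X).
\]
The left side has expectation at least $G(sy(t))/c$, because $G$ increases and $y$ decreases. Also $c\,\E w(X)\le s[w]/2$ by~\eqref{eq:stein}. Thus $G(sy(t))\le e^{1-ct}s[w]/2$. Optimizing $s$, $v$ and $w$ proves~\eqref{eq:tail}.

The first part of~\eqref{eq:gramian} is the case $t=c=0$ together with~\eqref{eq:Q0}. For the second part, write $W_{\theta c}=\mathcal E(0)+\theta c\int_0^\infty e^{\theta ct}\mathcal E(t)\dd t$ and insert~\eqref{eq:tail}. The resulting factor is at most $1+(e^\theta-1)+\theta e^\theta/(1-\theta)=e^\theta/(1-\theta)$.
\end{proof}

The covariance $\Sigma$ is stationary for the linear flow driven by noise in the single direction $v$. This is why only one second derivative of $w$ appears in~\eqref{eq:stein}, and why the dimension does not.

\section{Test systems with fast rotation}\label{sec:test}
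\begin{definition}
For $n\ge1$ and $0\le\theta\le1$, the worst-case loss of scaling is
\[
 \mathcal R_n(\theta)=\sup\frac{Q_{\theta c}(A,\ell)}{\Gamma_c(A,\ell)}.
\]
The supremum runs over Hurwitz $A\in\R^{n\times n}$, rows $\ell\ne0$ and rates $0\le c<c_*$.
\end{definition}
By Theorem~\ref{th:limit}, this compares the best scaled function of rate $\theta c$ with the best compatible potentials of rate $c$. The choice $c=0$ shows that $\mathcal R_n(\theta)\ge1$. Since $\Gamma_c$ is nondecreasing in $c$, we have $\mathcal R_n(0)=\sup Q_0/\Gamma_0$. The loss is also nondecreasing in $n$. Indeed, adding a decoupled coordinate $\dot x_{n+1}=-c_*x_{n+1}$ that does not enter $\ell$ changes neither constant, as functions can be extended independently of $x_{n+1}$ or restricted to $x_{n+1}=0$.

For lower bounds it suffices to compare Hessians on a subspace.
\begin{lemma}\label{lem:compress}
Let $w\in\mathcal M_c(A,\ell)$ and let $\iota:\R^k\to\R^n$ be a positive multiple of a linear isometry. Suppose that $\|\iota^\top D^2w\,\iota\|\le q_1$ almost everywhere, where $q_1>0$, and that $\|\iota^\top H\iota\|\ge q_2$ for every $H$ feasible at rate $\theta c$. Then $\mathcal R_n(\theta)\ge q_2/q_1$.
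\end{lemma}
\begin{proof}
We may assume that $\iota$ is an isometry. Put $T=\iota\iota^\top+\delta(I-\iota\iota^\top)$ with $0<\delta<1$. The function $w\circ T$ belongs to $\mathcal M_c(T^{-1}AT,\ell T)$ and satisfies $[w\circ T]\le q_1+3\delta[w]$. The feasible matrices of the new pair are the matrices $THT$, and $\|THT\|\ge\|\iota^\top H\iota\|$. Let $\delta\to0$.
\end{proof}

Fix integers $M,L\ge1$ and $\varepsilon\ge0$. The state is $z=(z^1,\ldots,z^L)$ with $z^j\in\mathbb C^M$, viewed as a point of Euclidean $\R^{2ML}$. The torus $\mathbb T^M$ acts by $(R_\vartheta z)^j_k=e^{i\vartheta_k}z^j_k$. Choose rationally independent $\nu_1,\ldots,\nu_M$ and let $J$ be the skew-symmetric generator of $t\mapsto R_{t\nu}$. Let $\Delta$ multiply $z^j$ by $\beta_j=400^{\,j-L}$. The test systems are
\begin{equation}\label{eq:test}
 A_\omega=-I-\varepsilon\Delta+\omega J,\qquad Sz=\sum_{j=1}^Lz^j,\qquad
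 \ell z=\operatorname{Re}\sum_{k=1}^M(Sz)_k.
\end{equation}
They have $c_*=2+2\varepsilon\beta_1$ for every $\omega\ge0$. With $\vartheta$ uniform on the torus, put
\[
 \Phi(z)=\E(\ell R_\vartheta z-1)_+.
\]
The variable $\ell R_\vartheta z$ has the law of $\sum_k|(Sz)_k|\cos\vartheta_k$. Its variance is $|Sz|^2/2$ and its fourth moment is at most $3|Sz|^4/4$. Therefore
\begin{equation}\label{eq:Phi}
 \Phi(z)\le g(|Sz|),\qquad g(s):=\min\{s,s^3\}.
\end{equation}
At high rotation speed a nonquadratic function only has to dominate this average.

\begin{lemma}\label{lem:average}
Let $0\le c<c_*$. Suppose that $w\ge0$ is invariant under the torus, $w(0)=0$, $[w]<\infty$ and
\begin{equation}\label{eq:averaged}
 -\LL_{A_0}w-cw\ge\Phi.
\end{equation}
For each $\delta>0$ and all large $\omega$ there is $\widetilde w\in\mathcal M_c(A_\omega,\ell)$ with $[\widetilde w-w]\le3\delta$.
\end{lemma}
\begin{proof}
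Put $\delta'=\delta(c_*-c)/3$, so that $(-\LL_{A_\omega}-c)(\delta|z|^2)\ge3\delta'|z|^2$. The function $(\ell z-1-\delta'|z|^2)_+$ has compact support away from the origin. Mollify it to a smooth $h\ge0$ with the same property, with error at most $\delta'|z|^2/2$. Then $h$ and its torus average $\bar h$ satisfy
\[
 h+\tfrac32\delta'|z|^2\ge(\ell z-1)_+,\qquad \bar h\le\Phi+\tfrac12\delta'|z|^2.
\]
As in~\cite{TGD} and~\cite[Proposition 1]{Furtat}, consider the finite-time averages
\[
 h_T=\frac1T\int_0^Th\circ e^{tJ}\dd t,\qquad
 k_T=\frac1T\int_0^T(T-t)\,h\circ e^{tJ}\dd t,\qquad -\LL_Jk_T=h-h_T.
\]
They are supported in one compact annulus not containing zero. By Weyl's equidistribution theorem $h_T\to\bar h$ uniformly, so we can fix $T$ with $h_T\le\Phi+\delta'|z|^2$. Set $\widetilde w=w+\delta|z|^2+k_T/\omega\ge0$. Since $\LL_Jw=0$, for large $\omega$ we obtain
\[
 -\LL_{A_\omega}\widetilde w-c\widetilde w
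 \ge\Phi+3\delta'|z|^2+h-h_T-\frac{\LL_{A_0}k_T+ck_T}\omega
 \ge h+\tfrac32\delta'|z|^2.
\]
This implies~\eqref{eq:model}. Finally $[\widetilde w-w]\le2\delta+[k_T]/\omega$.
\end{proof}

\section{Sharp worst-case loss of scaling}\label{sec:loss}
For $n\ge1$ and $0\le\theta\le1$ define
\[
 \rho_n(\theta)=n\min\Bigl\{n,\ \log\Bigl(1+\frac1{n(1-\theta)}\Bigr)\Bigr\},
\]
where the logarithm is $+\infty$ at $\theta=1$.

\begin{theorem}\label{th:loss}
The worst-case loss has the following properties.
\begin{enumerate}
\item \textbf{Free Lyapunov rate.} For every $n$ one has $\mathcal R_n(0)\le\kappa_*$, and
\[
 \lim_{n\to\infty}\mathcal R_n(0)=\kappa_*=2.469\ldots
\]
\item \textbf{Prescribed Lyapunov rate.} There is an absolute constant $C_0$ such that
\begin{equation}\label{eq:law}
 C_0^{-1}\rho_n(\theta)\le\mathcal R_n(\theta)\le C_0\,\rho_n(\theta)
 \qquad(n\ge1,\ 0\le\theta\le1).
\end{equation}
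In particular, $\mathcal R_n(1)$ has order $n^2$, while $\sup_n\mathcal R_n(\theta)$ has order $1/(1-\theta)$ for $\theta<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Sharpness of the Gaussian constant.} The bound $\mathcal R_n(0)\le\kappa_*$ is contained in~\eqref{eq:gramian}. For the converse use~\eqref{eq:test} with $L=1$, $\varepsilon=0$ and $c=0$. Let $v=M^{-1/2}(1,\ldots,1)$. By the Riemann--Lebesgue lemma, as $\omega\to\infty$,
\[
 v^\top Wv=\frac1M\int_0^\infty e^{-2t}\Bigl(\sum_k\cos\omega\nu_kt\Bigr)^2\dd t\longrightarrow\frac14.
\]
So every feasible $H$ has $v^\top Hv\ge1/8-o(1)$.

Fix $0<\delta<1$ and let $\psi$ be the mollification of $(s-1)_+$ by an even kernel supported in $[-\delta,\delta]$. Then $(s-1)_+\le\psi(s)\le(s-1+\delta)_+$, and $\psi^{(4)}$ is bounded. Following Lindeberg~\cite{Lindeberg}, replace the terms $|z_k|\cos\vartheta_k$ one at a time by independent centered Gaussians of the same variance. The first three moments agree, so Taylor's formula and~\eqref{eq:kappa} give
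\[
 \Phi(z)\le\E\psi\bigl(|z|\gamma/\sqrt2\bigr)+C_\delta P\le a|z|^2+C_\delta P,\qquad
 P=\sum_k|z_k|^4,\quad a=\frac1{8\kappa_*(1-\delta)}.
\]
The constant $C_\delta$ does not depend on $M$. If $|z|\ge1/a$, then $\Phi\le a|z|^2$ by~\eqref{eq:Phi}. Otherwise $P\le a^{-4}$. Hence $\Phi\le a|z|^2+C'_\delta P/\sqrt{1+P}$ everywhere, with $C'_\delta$ independent of $M$. The right side equals $-\LL_{A_0}w$ for
\[
 w=\tfrac a2|z|^2+\tfrac12C'_\delta\bigl(\sqrt{1+P}-1\bigr).
\]
For a direction $\xi\in\mathbb C^M$ put $\|\xi\|_4=(\sum_k|\xi_k|^4)^{1/4}$. H\"older's inequality gives
\[
 |\partial_\xi P|\le4P^{3/4}\|\xi\|_4,\qquad
 |\partial_\xi^2P|\le12P^{1/2}\|\xi\|_4^2,\qquad
 \bigl|\partial_\xi^2\sqrt{1+P}\bigr|\le10\|\xi\|_4^2.
\]
Thus $[w]<\infty$ and $|\partial_v^2w|\le a+5C'_\delta M^{-1/2}$. Apply Lemma~\ref{lem:average}, and then Lemma~\ref{lem:compress} on the line spanned by $v$. Letting $\omega\to\infty$, we find
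\[
 \mathcal R_{2M}(0)\ge\frac{1/8}{a+5C'_\delta M^{-1/2}+3\delta}.
\]
Let $M\to\infty$ and then $\delta\to0$. Monotonicity in $n$ completes part~(1).

\emph{The dual program.} We turn to the upper bound in~\eqref{eq:law}. Note that $\rho_n(\theta)\ge\log2$. If $\theta c=0$, the ratio is at most $\kappa_*$. Otherwise observe that $w\in\mathcal M_c(A,\ell)$ is equivalent to $sw\in\mathcal M_{c/s}(A/s,\ell)$ for $s>0$. We may therefore assume $\theta c=1$. The matrix $B=A+I/2$ is then Hurwitz.

The number $Q_1$ is the least $q$ for which some symmetric $H$ satisfies
\[
 qI-H\succeq0,\qquad N_H-\tfrac12\ell^\top\ell\succeq0,\qquad N_H-H\succeq0.
\]
All three inequalities are strict for $H=W_1/2+\int_0^\infty e^{tB^\top}e^{tB}\dd t$ and large $q$. A strictly feasible semidefinite program with finite value has an optimal dual solution of the same value~\cite{VB}. Denote its three multipliers by $Z,\Sigma_1,\Sigma_2\succeq0$ and put $\Sigma=\Sigma_1+\Sigma_2$. Stationarity in $q$ and $H$ gives $\tr Z=1$ and
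\begin{equation}\label{eq:dual}
 Z+B\Sigma+\Sigma B^\top=\Sigma_1\preceq\Sigma,\qquad 2Q_1=\ell\,\Sigma_1\ell^\top.
\end{equation}
Add $I/n$ to $Z$ and $n^{-1}\int_0^\infty e^{tB}e^{tB^\top}\dd t$ to $\Sigma$. This preserves~\eqref{eq:dual}, and now $\Sigma\succ0$ and $\tr Z=2$. The vector $\sigma=\Sigma_1\ell^\top/\sqrt{2Q_1}$ satisfies $(\ell\sigma)^2=2Q_1$ and, by the Cauchy--Schwarz inequality, $\sigma\sigma^\top\preceq\Sigma_1$. Define
\[
 \widehat B=\Sigma^{-1/2}B\Sigma^{1/2},\quad E=\Sigma^{-1/2}Z^{1/2},\quad
 \widehat\sigma=\Sigma^{-1/2}\sigma,\quad F=-\widehat B-EE^\top.
\]
Then~\eqref{eq:dual} implies
\begin{equation}\label{eq:dissipative}
 |\widehat\sigma|\le1,\qquad F+F^\top\preceq-EE^\top-\widehat\sigma\widehat\sigma^\top.
\end{equation}
In particular $\|e^{tF}\|\le1$ for $t\ge0$. The product $e^{t\widehat B}e^{tF}$ tends to zero and has derivative $-e^{t\widehat B}EE^\top e^{tF}$. Integrate, and multiply by $\ell\Sigma^{1/2}$ on the left and $\widehat\sigma$ on the right. The result is
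\begin{equation}\label{eq:representation}
 \ell\sigma=\int_0^\infty Y(t)h(t)\dd t,\qquad
 Y(t)=\ell e^{tB}Z^{1/2},\quad h(t)=E^\top e^{tF}\widehat\sigma.
\end{equation}

\emph{Upper bound.} Since $c=1/\theta$ and $1/\theta-1\ge1-\theta$, estimate~\eqref{eq:tail} gives, for integers $k\ge0$,
\[
 \int_k^{k+1}|Y|^2\dd t\le e^{k+1}\tr\bigl(Z\mathcal E(k)\bigr)
 \le4e^2\kappa_*\Gamma_c\,e^{-(1-\theta)k}.
\]
With $h_k=\|h\|_{L^2(k,k+1)}$, formula~\eqref{eq:representation} yields
\begin{equation}\label{eq:blocks}
 Q_1\le2e^2\kappa_*\Gamma_c\Bigl(\sum_{k\ge0}e^{-(1-\theta)k/2}h_k\Bigr)^2.
\end{equation}
Differentiating $e^{tF^\top}e^{tF}$ and $e^{tF}e^{tF^\top}$ and using~\eqref{eq:dissipative}, we obtain
\[
 \int_0^\infty e^{tF^\top}EE^\top e^{tF}\dd t\preceq I,\qquad
 \int_0^\infty e^{tF}\widehat\sigma\widehat\sigma^\top e^{tF^\top}\dd t\preceq I.
\]
Let $a_1(t)$ be the Frobenius norm of $E^\top e^{tF}$ and let $a_2(t)=|e^{tF}\widehat\sigma|$. Taking traces gives $\int_0^\infty a_i^2\le n$ for $i=1,2$. Moreover,
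\begin{equation}\label{eq:factor}
 |h(s+t)|\le a_1(s)a_2(t),\qquad \int_t^\infty|h|^2\le a_2(t)^2.
\end{equation}
The second inequality shows that $\int_0^\infty|h|^2\le1$ and $\int_0^\infty t|h|^2\le n$. Hence $\sum_k(1+k/n)h_k^2\le2$. For $\theta<1$, the squared sum in~\eqref{eq:blocks} is therefore at most
\[
 2\sum_{k\ge0}\frac{e^{-(1-\theta)k}}{1+k/n}
 \le2+2n\int_0^\infty\frac{e^{-n(1-\theta)s}}{1+s}\dd s
 \le2+2n\log\Bigl(1+\frac1{n(1-\theta)}\Bigr).
\]
The last step uses $1/(1+s)\le(1-e^{-s})/s$ and Frullani's integral.

For $k\ge1$ and $t\in(k,k+1)$, use $|h(t)|\le a_1(s)a_2(t-s)$ and average its square over $s\in((k-1)/2,k/2)$. This gives
\[
 h_k^2\le2\int_{(k-1)/2}^{k/2}a_1^2\ \int_{k/2}^{(k+3)/2}a_2^2.
\]
The first intervals are disjoint, and the second cover almost every point at most three times. Hence $\sum_kh_k\le1+\sqrt6\,n$, so the squared sum in~\eqref{eq:blocks} is also at most $12n^2$, including at $\theta=1$. The upper bound in~\eqref{eq:law} follows.

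\emph{A nonquadratic certificate.} For the lower bound we show that, with absolute constants $\Lambda\ge2$ and $k_0>0$,
\begin{equation}\label{eq:claim}
 1-\theta\le\Lambda^{-L}/M\quad\Longrightarrow\quad\mathcal R_{2ML}(\theta)\ge k_0ML^2.
\end{equation}
Use~\eqref{eq:test} with $c=2$ and $\varepsilon=\Lambda_0^{-L}/M$, where $\Lambda_0\ge4$ is an absolute constant fixed below. Put $\Lambda=400\Lambda_0$, so that the hypothesis of~\eqref{eq:claim} gives $1-\theta\le\varepsilon\beta_1$. For $\xi\in\mathbb C^M$ let $\iota\xi=((-1)^j\xi)_{j=1}^L$. In this step $C$ and the constants in $O(\cdot)$ are absolute.

The logarithm of $|z|$ measures the time left before a trajectory reaches the unit scale, and we use it to predict the output at that time. Set
\[
 \tau(z)=\frac\varepsilon2\log(\varepsilon^2+|z|^2),\qquad S_\tau=Se^{-\tau\Delta},\qquad
 \zeta(z)=S_{\tau(z)}z,
\]
and define the torus-invariant $C^2$ function
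\[
 w(z)=32\,\Psi(\zeta(z))+\frac{|z|^2}L,\qquad \Psi(\zeta)=\frac{|\zeta|^3}{1+|\zeta|}.
\]
Direct differentiation gives, with $g$ as in~\eqref{eq:Phi},
\begin{equation}\label{eq:Psi}
 \|D^2\Psi\|\le2,\quad |D\Psi|\le3\min\{|\zeta|,|\zeta|^2\},\quad
 D\Psi(\zeta)\zeta-2\Psi=\frac{|\zeta|^3}{(1+|\zeta|)^2}\ge\frac{g(|\zeta|)}4.
\end{equation}
We have $\tau\ge\varepsilon\log\varepsilon\ge-1/2$. On this range $S_\tau$ and its first two $\tau$-derivatives have norm at most $2\sqrt L$. Also
\[
 \|S_\tau\iota\|=\Bigl|\sum_j(-1)^je^{-\tau\beta_j}\Bigr|\le2,
\]
because an alternating sum of monotone positive terms is bounded by its largest term.

The bounds $|z||D\tau|\le\varepsilon$ and $|z|^2\|D^2\tau\|\le\varepsilon$ give $\|D\zeta-S_\tau\|\le2\sqrt L\,\varepsilon$ and $\|D^2\zeta\|\le8\sqrt L\,\varepsilon/|z|$. Thus $D^2(\Psi\circ\zeta)=S_\tau^\top D^2\Psi(\zeta)S_\tau+O(L\varepsilon)$. Since $\|\iota\|^2=L$ and $L^2\varepsilon\le1$,
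\begin{equation}\label{eq:cheap}
 [w]<\infty,\qquad\|\iota^\top D^2w\,\iota\|\le C.
\end{equation}

To verify~\eqref{eq:averaged}, compute
\[
 -\LL_{A_0}\zeta=\zeta-(\varepsilon+\LL_{A_0}\tau)(\partial_\tau S_\tau)z,\qquad
 |\varepsilon+\LL_{A_0}\tau|
 =\frac{|\varepsilon^3-\varepsilon^2z^\top\Delta z|}{\varepsilon^2+|z|^2}
 \le\varepsilon^2\Bigl(1+\frac1{|z|}\Bigr).
\]
By~\eqref{eq:Psi}, $|D\Psi(\zeta)|\le12L\min\{|z|,|z|^2\}$. It follows that
\begin{equation}\label{eq:gain}
 -\LL_{A_0}w-2w\ge8g(|\zeta|)+\Bigl(\frac{2\varepsilon\beta_1}L-CL^{3/2}\varepsilon^2\Bigr)|z|^2.
\end{equation}
The function $g$ increases and $g(2s)\le8g(s)$, so~\eqref{eq:Phi} gives $\Phi\le8g(|\zeta|)+8g(|\zeta-Sz|)$. Here
\[
 |\zeta-Sz|\le2\sqrt L\,|\tau||z|,\qquad
 |\tau|\le\varepsilon\bigl(1+\bigl|\log|z|\bigr|\bigr)\le3\varepsilon\max\{|z|^{1/3},|z|^{-1/3}\}.
\]
Use $g(s)\le s^3$ when $|z|\le1$ and $g(s)\le s^{3/2}$ when $|z|\ge1$. In both cases
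\[
 \Phi\le8g(|\zeta|)+C(L\varepsilon)^{3/2}|z|^2.
\]
Comparison with~\eqref{eq:gain} proves~\eqref{eq:averaged} as soon as $CL^{5/2}\varepsilon^{1/2}\le400^{1-L}$. We fix $\Lambda_0$ so large that this holds for all $M,L\ge1$. Lemma~\ref{lem:average} with $\delta=1/L$ now gives, for all large $\omega$, a function in $\mathcal M_2(A_\omega,\ell)$ that still satisfies~\eqref{eq:cheap}.

\emph{Obstruction for quadratic certificates.} Let $H$ be feasible for $(A_\omega,\ell)$ at rate $2\theta$. Then $H\succeq0$ and
\begin{equation}\label{eq:Nprime}
 N':=N_H-2\theta H=2(1-\theta)H+\varepsilon(\Delta H+H\Delta)+\omega(JH-HJ)\succeq0.
\end{equation}
Split matrices into $L^2$ real blocks of size $2M$, and let $h_{ij}$ be the trace of block $(i,j)$ of $H$. The block traces of a positive semidefinite matrix form a positive semidefinite matrix. Those of $JH-HJ$ vanish, because $J$ acts in the same way on every $z^j$. Hence
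\[
 \bigl((r_i+r_j)h_{ij}\bigr)_{i,j}\succeq0,\qquad
 r_j=1-\theta+\varepsilon\beta_j\in[\varepsilon\beta_j,2\varepsilon\beta_j].
\]
The two-by-two minors give $|h_{ij}|\le2\sqrt2\cdot20^{-|i-j|}\sqrt{h_{ii}h_{jj}}$ for $i\ne j$. Summation yields $\sum_{i\ne j}|h_{ij}|\le\frac12\tr H$. Consequently
\begin{equation}\label{eq:trace}
 2M\|\iota^\top H\iota\|\ge\sum_{i,j}(-1)^{i+j}h_{ij}\ge\tfrac12\tr H,\qquad
 \sum_{i,j}h_{ij}\le\tfrac32\tr H.
\end{equation}
Furthermore $\|N'\|\le\tr N'=\sum_j2r_jh_{jj}\le4\varepsilon\tr H$. By~\eqref{eq:Nprime}, $\|JH-HJ\|\le8\tr H/\omega$.

Let $\bar H=\E\,R_\vartheta^\top HR_\vartheta$. A matrix commuting with $J$ commutes with the whole torus, by density. So the linear map $H\mapsto H-\bar H$ vanishes on the kernel of the commutator. Therefore $\|H-\bar H\|\le C_J\tr H/\omega$, with $C_J$ depending only on $J$.

Take $x=(v,\ldots,v)$, where $v=M^{-1/2}(1,\ldots,1)\in\mathbb C^M$. Then $|x|^2=L$ and $\ell x=L\sqrt M$. A uniformly rotated copy of $v$ has covariance $I/(2M)$, so $x^\top\bar Hx=\sum_{i,j}h_{ij}/(2M)$. By~\eqref{eq:trace}, $x^\top Hx\le\tr H/M$ once $\omega$ exceeds a threshold independent of $H$. Feasibility and $4L\varepsilon\le1/M$ now give
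\[
 \tfrac12ML^2\le x^\top N_Hx\le2x^\top Hx+L\|N'\|\le\frac{3\tr H}M.
\]
Together with~\eqref{eq:trace}, this shows that $\|\iota^\top H\iota\|\ge ML^2/24$. Lemma~\ref{lem:compress} and~\eqref{eq:cheap} prove~\eqref{eq:claim}.

\emph{Choice of parameters.} Put $s=1/(n(1-\theta))\in(0,\infty]$. For $n=1$ we have $\rho_1\le1\le\mathcal R_1$. If $n\ge2$ and $s\ge\Lambda$, take
\[
 L=\min\{\lfloor n/2\rfloor,\lfloor\log_\Lambda s\rfloor\},\qquad M=\lfloor n/(2L)\rfloor.
\]
Then $2ML\le n$ and the hypothesis of~\eqref{eq:claim} holds. Also $ML^2\ge nL/4$, which is at least an absolute multiple of $\rho_n(\theta)$.

If $s<\Lambda$, use $\rho_n(\theta)\le ns$ and take $L=1$, $M=\lfloor ns/(2\Lambda)\rfloor$. When $M=0$, we have $\rho_n(\theta)\le2\Lambda$, and $\mathcal R_n\ge1$ suffices. When $M\ge1$, we have $2M\le n$ and $M\ge\rho_n(\theta)/(4\Lambda)$, and~\eqref{eq:claim} applies. Monotonicity in $n$ gives the lower bound in~\eqref{eq:law} in all cases.
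\end{proof}

Formula~\eqref{eq:law} has three ranges. For $1-\theta\ge1/n$ the loss has order $1/(1-\theta)$, and rotation alone produces it. Below that threshold, each further separated time scale adds a term of order $n$. The loss stops growing at order $n^2$, when $1-\theta$ is exponentially small in $n$.

\section{Examples and interpretation}\label{sec:examples}
\begin{example}
The scalar field $f=-x+ax^2$ of~\cite{Furtat}, with $a>0$, has $A=-1$ and $\ell=2a$. Every $w\in\mathcal M_c$ satisfies $[w]x^2\ge xw'(x)\ge2ax-1$, and $x=1/a$ gives $[w]\ge a^2$. The value $H=a^2$ is feasible at each rate $c<2$. Hence $\Gamma_c=Q_c=a^2$, and the lower bound $a^2/(\eta(1-\eta))$ of~\cite{Furtat} is asymptotically exact. The same computation gives $\mathcal R_1(\theta)=1$.
\end{example}

\begin{example}\label{ex:focus}
Consider a planar focus, that is,~\eqref{eq:test} with $M=L=1$, $\nu_1=1$ and $\varepsilon=0$. The lower constant in the proof of~\cite[Theorem 2]{Furtat} is at most $1/(16\sqrt{1+\omega^2})$ and tends to zero as $\omega\to\infty$. In contrast $W\to I/4$, so $Q_0\to1/8$ and $\liminf\Gamma_0\ge1/(8\kappa_*)$.

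Scaling already loses a definite factor here. For $|z|=1/\cos\alpha$ with $0<\alpha<\pi/2$,
\[
 \frac{\Phi(z)}{|z|^2}=\frac{\sin\alpha\cos\alpha-\alpha\cos^2\alpha}\pi,
\]
and $\Phi=0$ for $|z|\le1$. The maximum $a=0.0576\ldots$ is reached at $\tan\alpha=2\alpha$. Lemma~\ref{lem:average} applied to $w=a|z|^2/2$ gives $\limsup\Gamma_0\le a$. Therefore $2.16<\mathcal R_2(0)\le\kappa_*$.
\end{example}

\begin{example}
For the oscillator $\dot x=y$, $\dot y=-x-y+xy/4$, the estimates of~\cite{Furtat} place $\Gamma_0$ between $1/64$ and $1/8$. Here $\ell=(1/4,0)$ and
\[
 W=\frac1{32}\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad Q_0=\frac{3+\sqrt5}{128}.
\]
Theorem~\ref{th:gauss} narrows the interval to $0.0165<\Gamma_0<0.0410$.
\end{example}

\section{Concluding remarks}
Under~\eqref{eq:base}, one Lyapunov equation determines the leading Hessian constant at a free Lyapunov rate within the factor $\kappa_*$, whatever the dimension and the region. A prescribed rate below $c_*$ changes the comparison. Scaling remains within a dimension-free factor if a fixed fraction of that rate may be given up. If the whole rate must be kept, the worst factor has order $n^2$.

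These are worst-case statements. The extremal pairs use fast rotation and the ill-conditioned coordinates of Lemma~\ref{lem:compress}, and a particular system may lose much less. The exact value of $\mathcal R_n(0)$ for finite $n\ge2$ and the best constants in~\eqref{eq:law} are not determined here.

\appendix
\section{Lyapunov rates on the whole region}\label{app:rate}
The following finite-horizon converse construction is standard and is included for completeness.
\begin{lemma}\label{lem:rate}
If $\mathcal V_0\ne\emptyset$, then $\mathcal V_c\ne\emptyset$ for every $0<c<c_*$.
\end{lemma}
\begin{proof}
Take $V_0\in\mathcal V_0$ and $c<c'<c_*$. The Lyapunov equation for $A+c'I/2$ provides a quadratic Lyapunov function of rate $c'$ on a small invariant ellipsoid. Decay of $V_0$ brings all of $K$ into this ellipsoid within a fixed time. Since $V_0$ is nonincreasing and both functions are comparable with $d^2$, we have $V_0\circ\varphi_t\le Ce^{-c't}V_0$ on $K$. Choose $T>0$ with $Ce^{-(c'-c)T}\le1$ and put $V=\int_0^Te^{ct}V_0\circ\varphi_t\dd t$. Then
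\[
 f(V)=e^{cT}V_0\circ\varphi_T-V_0-cV\le-cV.
\]
The bound $|f(V_0)|\le C'V_0$ on $K$ gives $e^{-C't}V_0\le V_0\circ\varphi_t\le V_0$, so $V$ has two-sided quadratic bounds. It is smooth near $K$, and a cutoff extends it to $U$.
\end{proof}

\end{document}
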